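\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Symmetry-quotient Stability, Collapse, and Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that stable training in the metric of Adam forces a ReLU network of arbitrary width to become narrow, and hence to generalize.
The dynamics are not linearized and need not converge.
Consider a two-layer network, or a deep network in which every hidden unit has a bias and a connection to the output.
Train it on the absolute loss or with label noise, using step size $\eta$, batch size $B$, and a long second-moment memory.
If the weights and the average loss stay bounded, then all but $O(B/\eta^2)$ units of each layer die on the training set.
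This number does not depend on the width, the depth, the input dimension, the sample size $n$, or the initialization.
After the dead units are deleted, the generalization gap is $\widetilde O(n^{-1/2})$ for every data distribution, with polynomial dependence on dimension and depth.
The same holds for other feedforward architectures as long as the forward and backward signals do not vanish.
The proof uses rescaling symmetry to bound quotient flatness by a conserved flow, of which every surviving unit must carry a fixed amount.
The order $\eta^{-2}$ is optimal, the memory requirement is optimal up to a constant, and the conclusion is false for SGD.
\end{abstract}

\section{Introduction}
A common account of generalization in over-parameterized networks has two steps: an optimizer can remain only where its dynamics are stable, and the stable region contains only flat, simple predictors \cite{wu2018,ma2021}. Miyagawa \cite{miyagawa} recently placed this account on the quotient of parameter space by function-preserving symmetries. In that work, linear stability bounds quotient flatness by $2B/\eta$, and flatness bounds the input gradients at the training points. A population bound follows if small balls around these points cover most of the distribution. The metric on the quotient is left unspecified. Two obstacles separate such results from an explanation of generalization.

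One obstacle is the covering assumption, which in general requires exponentially many samples in the input dimension. For the Euclidean metric, this difficulty is real. Two-layer ReLU networks with biases can memorize a sample while being as flat as possible \cite{wen2023}, and their stable minima suffer from the curse of dimensionality \cite{liang2025}.

The other obstacle is linearization. A noisy run with a constant step size does not settle at a minimum, and its units keep switching on and off. Linear stability at a fixed point does not describe such a run. Since choosing a metric means choosing a preconditioner, we ask: \textit{Is there a metric in which stability of the actual training run forces a deep network to generalize, whatever its width and whatever the data distribution?}

We show that the diagonal metric of Adam \cite{kingma} has this property when its second-moment memory is long. The loss derivative must not vanish in mean square, which holds for the absolute loss and for the square and logistic losses with label noise. For networks whose hidden units have biases and connections to the output, stability means only that the weights stay bounded.

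The first step is a nonlinear version of the $B/\eta$ bound. By rescaling symmetry, the products of weights and gradients form a conserved flow through the network. We show that in a stable run the time-averaged flow on each edge dominates the contribution of that edge to quotient flatness.

The second step is the main result. A unit whose second-moment estimates remain below a fixed threshold has such a large effective step size that it must die, or else its weights leave the bounded region. A unit above the threshold uses a fixed share of the available flatness. Thus only $O(B/\eta^2)$ units per layer survive, however many there were at the start.

A narrow network has small pseudo-dimension, which gives the last arrow of
\[
\text{stability}\Rightarrow\text{quotient flatness}\Rightarrow\text{collapse}\Rightarrow\text{generalization}.
\]
No interpolation, covering, or regular stratum is needed. We also show that the choice of metric is essential: SGD, and Adam with a short memory, have stable runs that memorize exponentially many labels forever.

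\section{Related Work}
\subsection{Stability, Flatness, and Generalization}
Linear stability of SGD gives generalization bounds under covering assumptions \cite{ma2021,miyagawa}, and for bias-free two-layer ReLU networks on spherical data \cite{wusu}. For gradient descent on two-layer networks with biases, stable minima generalize well in one dimension \cite{qiao}. On the $d$-dimensional ball, \cite{liang2025} proves an upper bound of order $n^{-1/(2d+4)}$ and a lower bound of order $n^{-2/(d+1)}$. Flattest two-layer interpolants generalize on certain low-noise multi-index problems with Gaussian inputs \cite{vardhan}. The bounds of \cite{clerico} cover general smooth models but accumulate curvature over training time. Our bound has an exponent independent of $d$, holds for every distribution and at every depth, and does not grow with training time.

For adaptive methods, \cite{cohen} studies linear stability with a frozen preconditioner. Near a manifold of minimizers and for small step sizes, Adam with label noise decreases the sum of the square roots of the diagonal Hessian entries \cite{li2025}. We work at a fixed step size and do not assume that the run is near a minimizer.

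\subsection{Symmetry, Noise, and Sparsity}
Rescaling changes Euclidean sharpness without changing the predictor \cite{dinh}. It also gives the conservation law in Prop.~\ref{prop:flow}, which is due to \cite{tanaka}. Lemma~\ref{lem:edge} is a pathwise, adaptive-metric version of the fluctuation--dissipation relation of \cite{yaida}. Relations of this type were combined with symmetry to describe the noise equilibria of SGD in \cite{ziyin}.

Gradient noise can make simpler subnetworks locally attractive \cite{chen}. Adam with $\ell_2$ regularization is known to switch off ReLU units \cite{yaguchi,mehta}, and noise has been observed to increase the number of dead units \cite{dufort}. Our contribution is a global bound on the number of survivors, without regularization and independent of the sample size.

\section{Preliminaries}
A network is a directed graph whose edges go from lower to strictly higher levels. Level $0$ contains the $d$ input coordinates and a constant unit with value $1$. Levels $1,\dots,L$ contain the hidden units, and level $L+1$ contains the output $o$. Each edge $j=(u,v)$ has a trainable weight $\theta_j$. Write $h_u$ for the value of unit $u$. For hidden $v$, the forward and backward passes are
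\[
h_v=\Bigl(\sum_u\theta_{uv}h_u\Bigr)_+,\quad
f_\theta=\sum_u\theta_{uo}h_u,\quad
\delta_o=1,\quad
\delta_v=\one[h_v>0]\sum_w\theta_{vw}\delta_w .
\]
We put $\partial_{uv}f:=h_u\delta_v$, also at points of nondifferentiability. Let $J(v)$ be the set of edges entering or leaving $v$. For $1\le l\le L+1$, let $\mathcal C_l$ be the set of edges from a level below $l$ to a level at least $l$.

Multiplying the incoming weights of a hidden unit by $c>0$ and dividing its outgoing weights by $c$ preserves $f_\theta$. The following is the infinitesimal form of this symmetry.

\begin{proposition}[Conservation law \cite{tanaka}]\label{prop:flow}
For every input, hidden unit $v$, and $1\le l\le L+1$,
\[
\sum_u\theta_{uv}\partial_{uv}f=\sum_w\theta_{vw}\partial_{vw}f=h_v\delta_v,
\qquad
\sum_{j\in\mathcal C_l}\theta_j\partial_jf=f .
\]
See Appendix~\ref{app:flow} for the proof.
\end{proposition}

\paragraph{Training dynamics.}
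Fix data $\{(x_i,y_i)\}_{i=1}^n$ and write $f_t=f_{\theta_t}$ and $\|F\|_n^2=\frac1n\sum_iF(x_i)^2$. At step $t\ge1$, we draw indices $i_{t,1},\dots,i_{t,B}$. Let $r_{t,b}$ be the derivative of the possibly noisy loss with respect to the output on example $i_{t,b}$. With coordinatewise operations, the update is
\begin{equation}\label{eq:adam}
\begin{gathered}
g_t=\frac1B\sum_{b=1}^Br_{t,b}\,\partial f_t(x_{i_{t,b}}),\qquad
m_t=\beta m_{t-1}+(1-\beta)g_t,\\
V_t=(1-\gamma_t)V_{t-1}+\gamma_tg_t^2,\qquad
G_t=\sqrt{V_t+\epsilon^2},\qquad
\theta_{t+1}=\theta_t-\eta\,\frac{m_t}{G_t}.
\end{gathered}
\end{equation}
Here $0\le\beta<1$, $\epsilon\ge0$, and the sequence $\gamma_t\in(0,1)$ is deterministic. This is Adam with $\beta_1=\beta$ and $\beta_2=1-\gamma_t$, without bias correction and with the damping inside the root. The case $\beta=0$ is RMSprop. The initial state $(\theta_1,m_0,V_0)$ is arbitrary, subject to $V_0\ge0$ and $G_0>0$. Put $\theta_0:=\theta_1+\eta m_0/G_0$ and $\bar\eta:=(1-\beta)\eta$.

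\begin{definition}[Stable run]\label{def:stable}
Fix $R,\kappa>0$. Let $\mathcal K$ be the set of $\theta$ such that $\|\theta\|_\infty\le R$ and, for every hidden unit $v$ and every training input,
\begin{equation}\label{eq:signal}
\Bigl(\sum_{u\to v}h_u^2\Bigr)\Bigl(\sum_{v\to w}\delta_w^2\Bigr)\ge\kappa^2 .
\end{equation}
A run is stable up to time $T$ if $\theta_0,\dots,\theta_{T+1}\in\mathcal K$.
\end{definition}

Call a network \textit{output-connected} if every hidden unit has an edge from the constant unit and an edge to the output. Two-layer networks with biases and densely connected deep networks are examples. For these networks, \eqref{eq:signal} always holds with $\kappa=1$, so \textit{stability is just boundedness of the weights}.

We use three assumptions.
\begin{description}
\item[(A1) Persistent error signal.] Given the past, the pairs $(i_{t,b},r_{t,b})$ are i.i.d.\ and $i_{t,b}$ is uniform. For constants $s,c_r>0$, we have $\E[r_{t,b}^2\mid\text{past},i_{t,b}]\ge s^2$ and $|r_{t,b}|\le c_r(1+|f_t(x_{i_{t,b}})|)$.
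\item[(A2) Long memory.] $\gamma_t\le\min\{3/4,\ \bar\eta^2/(100R^2)\}$ and $\gamma_{t+1}^{-1}-\gamma_t^{-1}\le1/4$.
\item[(A3) Small damping.] $\epsilon|J(v)|\le\tau/2$ for all hidden $v$, where $\tau:=\bar\eta s\kappa/(160B)$.
\end{description}
Assumption (A1) holds with $s=1$ for the absolute loss, without added noise, if $\operatorname{sign}(0):=1$. It holds for the square loss with fresh label noise $\pm s$. It also holds for the logistic loss if each sampled label is flipped with probability $p\in(0,1)$, with $s^2=p(1-p)$. Assumption (A2) holds for every sufficiently small constant $\gamma$. For the schedule $\gamma_t=t^{-\nu}$, $0<\nu<1$, introduced with Adafactor \cite{shazeer}, it holds after finitely many steps for any $R$.

Our bounds involve the observable quantity
\[
E_T:=\frac1{TB}\sum_{t=1}^T\sum_{b=1}^Br_{t,b}\,f_t(x_{i_{t,b}}).
\]
For bounded labels, $E_T$ is at most a constant times one plus the average mini-batch loss. Indeed, $rf\le|f-y|+|y|$ for the absolute loss, $rf\le\frac32r^2+\frac12\tilde y^2$ for the square loss with noisy label $\tilde y$, and $rf$ is at most the loss in the logistic case.

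Below, $C$ denotes an absolute constant. The symbol $C_0$ denotes a finite constant depending on the graph, the hyperparameters, $G_0$, $R$, $\kappa$, $s$, $c_r$, and $\max_i\|x_i\|_\infty$, but not on $T$ or $n$. It affects only the length of the transient.

\section{Stability Implies Quotient Flatness and Collapse}
By Prop.~\ref{prop:flow}, $g_t$ annihilates the directions of the rescaling orbit, so it is a covector on the quotient. Its squared norm in the metric induced by $\operatorname{diag}(G_t)$ is $\sum_jq_{j,t}$, where $q_{j,t}:=g_{j,t}^2/G_{j,t}$. Define the \textit{sampled quotient flatness}
\[
\mathrm{Flat}^Q_t:=\frac B{s^2}\sum_jq_{j,t}.
\]
At an interpolation solution, with square loss, label noise $\pm s$, and a frozen metric, its mean is exactly the quotient flatness of \cite{miyagawa}.

\begin{theorem}[Stability implies quotient flatness]\label{thm:flat}
Assume (A2). In every run that is stable up to time $T$, and for every $1\le l\le L+1$,
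\begin{equation}\label{eq:cut}
\frac1T\sum_{t=1}^T\sum_{j\in\mathcal C_l}q_{j,t}\le\frac{8E_T}{\bar\eta}+\frac{C_0}T .
\end{equation}
Consequently,
\[
\frac1T\sum_{t=1}^T\mathrm{Flat}^Q_t\le\frac{8(L+1)E_T}{s^2}\cdot\frac B{\bar\eta}+\frac{C_0}T .
\]
See Appendix~\ref{app:flat} for the proof.
\end{theorem}

Thm.~\ref{thm:flat} recovers the $B/\eta$ scaling for the nonlinear dynamics, with momentum and a moving metric. In the Euclidean metric, a flatness bound does not prevent memorization, because a unit that fires on one example contributes only $O(1/n)$. We now show that in the adaptive metric no unit can survive so cheaply.

\subsection{Collapse to Bounded Width}
The surviving units can be read off from the state of the optimizer.

\begin{definition}[Live units]
A hidden unit $v$ is live at time $t$ if
$
S_{v,t}:=\sum_{j\in J(v)}G_{j,t-1}\ge\tau .
$
The pruned network $\tilde f_t$ is obtained from $f_t$ by deleting all other hidden units.
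\end{definition}

\begin{theorem}[Stability implies collapse]\label{thm:collapse}
Assume (A1)--(A3) and let $0<\alpha<1$. With probability at least $1-\alpha$, the following hold for every $T$ up to which the run is stable.
\begin{enumerate}
\item[(i)] In each layer, the number of live units, averaged over $1\le t\le T$, is at most
\[
w_T:=\frac{128E_T}{\tau\bar\eta}+\frac{C_0}T=\frac{C\,E_T}{s\kappa}\cdot\frac B{\bar\eta^2}+\frac{C_0}T .
\]
\item[(ii)] The remaining units have bounded total effect:
\[
\sum_{t=1}^T\Bigl(\|f_t-\tilde f_t\|_n^2+\sum_{v\text{ not live at }t}\|h_{v,t}\|_n^2\Bigr)\le C_0\log\frac2\alpha .
\]
\end{enumerate}
See Appendix~\ref{app:collapse} for the proof.
\end{theorem}

The mechanism is easiest to see informally, with a frozen metric and $\beta=\epsilon=0$. Boundedness of $\theta_j$ forces the time average of $\theta_jg_j$ to equal $\eta G_j/2$. By Prop.~\ref{prop:flow}, the numbers $G_j$ then form a flow of total value $2E_T/\eta$. Now let a unit carry flow $S$. The average of $rh_v\delta_v$ is of order $\eta S$. But $rh_v$ and $r\delta_v$ are the gradients of its output weight and bias, so this average is also at most of order $BS^2/s$. Hence $S=0$ or $S\gtrsim\eta s/B$, and a layer has room for only $O(B/\eta^2)$ units with nonzero flow.

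With a growing memory, the weight bound $R$ disappears from the statement and the set of survivors is fixed.

\begin{corollary}[Divergence or collapse]\label{cor:dichotomy}
Let the network be output-connected, and assume (A1) and (A3) with $\kappa=1$. Let $\gamma_t=(t+t_0)^{-\nu}$ with $0<\nu<1$ and $t_0\ge1$. Almost surely, either $\sup_t\|\theta_t\|_\infty=\infty$, or in each layer all but at most
\[
\frac{CB}{s\bar\eta^2}\,\liminf_{T\to\infty}E_T
\]
units satisfy $h_{v,t}(x_i)\to0$ for every $i$.
See Appendix~\ref{app:dichotomy} for the proof.
\end{corollary}

\section{Collapse Implies Generalization without Covering}
Let the data be $n\ge3$ independent copies of an arbitrary pair $(X,Y)$. Let $\ell(z,y)\in[0,1]$ be an evaluation loss that is $1$-Lipschitz in $z$ and depends on $z$ only through its projection onto a fixed interval of length at most $2$. The ramp loss and the normalized clipped absolute and square losses are examples. Define
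\begin{gather*}
\mathcal R(f)=\E\,\ell(f(X),Y),\qquad
\widehat{\mathcal R}(f)=\frac1n\sum_i\ell(f(x_i),y_i),\\
\mathcal R_n(f)=\frac1n\sum_i\E[\ell(f(x_i),Y)\mid X=x_i].
\end{gather*}
The last quantity is the risk on fresh labels at the training inputs.

\begin{theorem}[Stability implies generalization]\label{thm:gen}
Assume (A1)--(A3), and put $k=Lw_T$. With probability at least $1-2\alpha$, for every $T$ up to which the run is stable,
\begin{align*}
\frac1T\sum_{t=1}^T\bigl(\mathcal R(\tilde f_t)-\widehat{\mathcal R}(f_t)\bigr)
\le{}&C\sqrt{\frac{L(k+1)(k+d+1)\log n+\log(1/\alpha)}n}\\
&+C_0\sqrt{\frac{\log(2/\alpha)}T}.
\end{align*}
The same bound holds for the unpruned network, with $\mathcal R_n(f_t)$ in place of $\mathcal R(\tilde f_t)$.
See Appendix~\ref{app:gen} for the proof.
\end{theorem}

For long runs, the bound involves neither the width nor any norm of the weights. It needs no regularity of the target, and the initial state may depend on the data. In particular, once $n$ is large, a network initialized to memorize random labels must either forget them or become unstable.

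\subsection{Sharpness and the Role of the Metric}
One construction shows that the metric, the memory requirement, and the order $\eta^{-2}$ are all needed. Take inputs $x_1,\dots,x_n\in\{\pm1/d\}^d$ with $d\langle x_i,x_{i'}\rangle\le1/2$ for $i\ne i'$. By Hoeffding's inequality, $n\le e^{d/32}$ uniformly random inputs have this property with probability at least $1-e^{-d/16}$. Take arbitrary labels $y_i\in[1,2]$. Train the network $\sum_{i=1}^na_i(\langle w_i,x\rangle+b_i)_+$ on the absolute loss with $B=1$, by one of the following methods:
\begin{enumerate}
\item[(a)] SGD, $\theta_{t+1}=\theta_t-\eta g_t$. Put $\rho=3\eta$.
\item[(b)] The update \eqref{eq:adam} with $\beta=\epsilon=0$ and $\gamma_t\equiv\gamma$. Put $\rho=\eta/\sqrt\gamma$.
\item[(c)] The update \eqref{eq:adam} with $\beta=\epsilon=0$, under (A2) with $R=7$. Put $\rho=5\eta\sqrt n$.
\end{enumerate}

\begin{theorem}[Stable runs with many survivors]\label{thm:sharp}
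If $\rho\le1/5$, there is an initial state such that, for all $i$ and all $t\le T+1$,
\[
\|\theta_t\|_\infty\le7,\qquad h_{i,t}(x_i)\ge\tfrac12,\qquad|f_t(x_i)-y_i|\le5\rho .
\]
In cases (a) and (b), this holds surely with $T=\infty$. In case (c), for every $T\le\infty$, it holds with probability at least $1-n\sum_{t\le T}e^{-1/(8n\gamma_t)}$.
See Appendix~\ref{app:sharp} for the proof.
\end{theorem}

In cases (a) and (b), take $\rho\le1/50$, $n=\lfloor e^{d/32}\rfloor$, and independent uniform labels in $\{1,2\}$. The training error is at most $1/10$ forever, whereas every predictor has risk $1/2$ under the absolute loss clipped to $[1,2]$. Thus the conclusions of Thms.~\ref{thm:collapse} and~\ref{thm:gen} fail for SGD. At $R=7$ and small $\eta$, they hold for $\gamma\le\eta^2/4900$ and fail for $\gamma\ge2500\eta^2$.

In case (c), take $\gamma_t=(t+t_0)^{-\nu}$ with $t_0$ large. With probability close to one, the run is stable forever, $E_T\le3$, and $\lfloor1/(625\eta^2)\rfloor$ units survive. This matches Cor.~\ref{cor:dichotomy} up to a constant.

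\section{Limitations}
Stability is a hypothesis, as it is in the linear theory. We do not prove that a typical initialization produces a stable run or a small training loss. The constants are large, and weight decay and weight clipping are not covered. The common choice $\eta=10^{-3}$, $\beta_2=0.999$ does not satisfy (A2) for weights of order one.

For deep networks that are not output-connected, \eqref{eq:signal} is an additional hypothesis. The difficulty is that a layer whose only role is to switch off all units above it receives no gradient. Finally, the population bound concerns the pruned network. A unit that is inactive on every training input is never updated, so the dynamics do not constrain its behavior elsewhere.

\appendix
\section{Proofs}

\subsection{Proof of Prop.~\ref{prop:flow}}\label{app:flow}
\begin{proof}
If $h_v=0$, then $\delta_v=0$ and both sums at $v$ vanish. If $h_v>0$, then $\sum_u\theta_{uv}h_u=h_v$ and $\sum_w\theta_{vw}\delta_w=\delta_v$, so both sums equal $h_v\delta_v$. The sum over $\mathcal C_{L+1}$ is $\sum_u\theta_{uo}h_u=f$. Passing from $\mathcal C_{l+1}$ to $\mathcal C_l$ replaces the edges leaving layer $l$ by those entering it, which preserves the sum.\qed
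\end{proof}

\subsection{Proof of Thm.~\ref{thm:flat}}\label{app:flat}
We first treat a single edge and omit its index. Put
\[
\Lambda=\frac{R^2}{\bar\eta},\qquad D=\frac{\eta(1+\beta)}{2(1-\beta)},\qquad\mu_t=\frac{m_t^2}{G_t},
\]
and define the potential
\begin{equation}\label{eq:potential}
P_t:=\Bigl(4\Lambda-\frac{\theta_t^2}{2\eta}\Bigr)G_{t-1}+\frac\beta{1-\beta}\,\theta_tm_{t-1}+\frac{2\beta D}3\,\mu_{t-1}.
\end{equation}
It is determined before the $t$-th mini-batch is drawn.

\begin{lemma}[One-edge inequalities]\label{lem:edge}
Assume (A2) and $|\theta_t|\le R$ for $0\le t\le T+1$. Then
\begin{align}
&\Lambda G_{t-1}\le P_t\le9\Lambda G_{t-1}&&(1\le t\le T+1),\label{eq:range}\\
&G_t\le\tfrac{13}{12}G_{t-1}&&(1\le t\le T),\label{eq:nojump}\\
&P_{t+1}-P_t\le\theta_tg_t-\tfrac{\bar\eta}8q_t&&(1\le t\le T),\label{eq:descent}\\
&\sum_{t=1}^T(G_{t-1}-\epsilon)\le4\sum_{t=1}^Tq_t+\frac{4G_0}{\gamma_1}.\label{eq:memory}
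\end{align}
\end{lemma}

\begin{proof}
Every step has length at most $2R$, so
\begin{equation}\label{eq:m}
|m_t|\le2RG_t/\eta\qquad(0\le t\le T).
\end{equation}
Using $\bar\eta\le\eta$ and $D\le\eta/(1-\beta)$, the three terms of \eqref{eq:potential}, divided by $\Lambda G_{t-1}$, lie in $[7/2,4]$, $[-2,2]$, and $[0,8/3]$. This proves \eqref{eq:range}.

Since $(1-\beta)g_t=m_t-\beta m_{t-1}$, \eqref{eq:m} gives $|g_t|\le2R(G_t+G_{t-1})/\bar\eta$. By (A2),
\[
G_t^2-G_{t-1}^2\le\gamma_tg_t^2\le\tfrac1{25}(G_t+G_{t-1})^2 .
\]
Dividing by $G_t+G_{t-1}$ gives \eqref{eq:nojump}.

Next let $\widetilde G=(G_{t-1}^2-\gamma_tV_{t-1})^{1/2}$, so that $G_t^2=\widetilde G^2+\gamma_tg_t^2$. Then $G_t-\widetilde G\le\gamma_tq_t$ and
$G_{t-1}-\widetilde G\ge\gamma_tV_{t-1}/(2G_{t-1})\ge\gamma_t(G_{t-1}-\epsilon)/2$. Therefore
\begin{equation}\label{eq:Gstep}
G_t-G_{t-1}\le\gamma_tq_t-\frac{\gamma_t}2(G_{t-1}-\epsilon).
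\end{equation}
Write $U_t=G_t-\epsilon\ge0$. Dividing \eqref{eq:Gstep} by $\gamma_t$ and summing by parts yields
\[
\frac12\sum_{t=1}^TU_{t-1}\le\sum_{t=1}^Tq_t+\frac{U_0}{\gamma_1}+\sum_{t=2}^TU_{t-1}\bigl(\gamma_t^{-1}-\gamma_{t-1}^{-1}\bigr).
\]
By (A2), the last sum is at most $\frac14\sum_{t=1}^TU_{t-1}$. This proves \eqref{eq:memory}.

It remains to prove \eqref{eq:descent}. The update rule gives
\begin{gather*}
g_t=m_t+\frac\beta{1-\beta}(m_t-m_{t-1}),\\
\theta_tm_t=\frac{G_t}{2\eta}(\theta_t^2-\theta_{t+1}^2)+\frac\eta2\mu_t=\theta_{t+1}m_t+\eta\mu_t .
\end{gather*}
Combining these identities,
\[
\theta_tg_t=D\mu_t+\frac{G_t}{2\eta}(\theta_t^2-\theta_{t+1}^2)+\frac\beta{1-\beta}(\theta_{t+1}m_t-\theta_tm_{t-1}),
\]
and hence
\begin{equation}\label{eq:exact}
P_{t+1}-P_t=\theta_tg_t+\Bigl(4\Lambda-\frac{\theta_t^2}{2\eta}\Bigr)(G_t-G_{t-1})-D\Bigl[\Bigl(1-\frac{2\beta}3\Bigr)\mu_t+\frac{2\beta}3\mu_{t-1}\Bigr].
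\end{equation}
The coefficient of $G_t-G_{t-1}$ lies in $[0,4\Lambda]$. By \eqref{eq:Gstep} and (A2), the middle term is therefore at most $4\Lambda\gamma_tq_t\le\bar\eta q_t/25$.

For the last term, Cauchy--Schwarz gives $(1-\beta)^2g_t^2\le(1+\beta)(m_t^2+\beta m_{t-1}^2)$. Also $G_{t-1}\le2G_t$, because $\gamma_t\le3/4$. Thus
\[
\frac{\bar\eta}6q_t\le\frac D3(\mu_t+2\beta\mu_{t-1})\le D\Bigl[\Bigl(1-\frac{2\beta}3\Bigr)\mu_t+\frac{2\beta}3\mu_{t-1}\Bigr].
\]
Substituting into \eqref{eq:exact} and using $\frac16-\frac1{25}\ge\frac18$ proves \eqref{eq:descent}.\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:flat}]
Sum \eqref{eq:descent} over $t\le T$ and $j\in\mathcal C_l$. By Prop.~\ref{prop:flow}, the terms $\theta_{j,t}g_{j,t}$ add up to $TE_T$. By \eqref{eq:range}, $P_{j,T+1}\ge0$ and $P_{j,1}\le9\Lambda G_{j,0}$. Hence
\[
\frac{\bar\eta}8\sum_{t=1}^T\sum_{j\in\mathcal C_l}q_{j,t}\le TE_T+9\Lambda\|G_0\|_1,
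\]
which is \eqref{eq:cut}. Every edge belongs to at least one of the $L+1$ sets $\mathcal C_l$, so the second claim follows.\qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:collapse}}\label{app:collapse}
\begin{proof}
\textit{Step 1: counting live units.}
The edges entering layer $l$ belong to $\mathcal C_l$, and those leaving it belong to $\mathcal C_{l+1}$. In a run that is stable up to $T$, \eqref{eq:memory} and \eqref{eq:cut} give
\begin{equation}\label{eq:budget}
\frac1T\sum_{t=1}^T\sum_{v\text{ in layer }l}\bigl(S_{v,t}-\epsilon|J(v)|\bigr)\le\frac{64E_T}{\bar\eta}+\frac{C_0}T .
\end{equation}
Every summand is nonnegative. By (A3), it is at least $\tau/2$ when $v$ is live. This proves (i).

\smallskip\noindent
\textit{Step 2: a pathwise inequality below the threshold.}
Fix a hidden unit $v$. Let $P_{v,t}=\sum_{j\in J(v)}P_{j,t}$ and $P_\star=9\Lambda\tau$, and define
\begin{gather*}
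\chi_t=\one[\theta_t\in\mathcal K,\ P_{v,t}<P_\star],\qquad
A_t=\frac{2B}{s\kappa}\sum_{j\in J(v)}g_{j,t}^2,\\
\Phi_t=\sum_{j\in J(v)}\theta_{j,t}g_{j,t}=\frac2B\sum_{b=1}^Br_{t,b}\,(h_v\delta_v)(x_{i_{t,b}}),\qquad
Y_t=A_t-\Phi_t .
\end{gather*}
The second expression for $\Phi_t$ follows from Prop.~\ref{prop:flow}.

Suppose the run is stable up to $T$, and let $t\le T$. If $\chi_t=1$, then $S_{v,t}<9\tau$ by \eqref{eq:range}. By \eqref{eq:nojump}, $G_{j,t}\le10\tau$ for all $j\in J(v)$. Since $\bar\eta/(80\tau)=2B/(s\kappa)$, summing \eqref{eq:descent} over $J(v)$ gives $P_{v,t+1}-P_{v,t}\le-Y_t$. If $\chi_t=0$, then $P_{v,t}\ge P_\star$. In both cases, $Q_t:=\min\{P_{v,t},P_\star\}\in[0,P_\star]$ satisfies
\begin{equation}\label{eq:Q}
Q_{t+1}-Q_t\le-\chi_tY_t,\qquad\text{and hence}\qquad\sum_{t=1}^T\chi_tY_t\le P_\star .
\end{equation}

\smallskip\noindent
\textit{Step 3: the drift of $Y_t$ is positive.}
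In this step and in the derivation of \eqref{eq:ville}, we do not condition on stability. Let $\E_t$ denote expectation given everything before the $t$-th mini-batch; $\chi_t$ is known at that time. Suppose $\theta_t\in\mathcal K$. On the training inputs, \eqref{eq:signal} gives
\[
N_v:=\sum_{j\in J(v)}(\partial_jf)^2=\delta_v^2\sum_{u\to v}h_u^2+h_v^2\sum_{v\to w}\delta_w^2\ \ge\ 2\kappa|h_v\delta_v| .
\]
All forward and backward signals are bounded by $C_0$ on $\mathcal K$. Thus \eqref{eq:signal} also gives $N_v\ge h_v^2/C_0$.

Let $(i,r)$ be one pair of the mini-batch, and put $Z_t=\E_t[r^2N_v(x_i)]/(s\kappa)$. The second moment of an average of $B$ i.i.d.\ variables is at least $1/B$ times the second moment of one of them, so $\E_tA_t\ge2Z_t$. By (A1),
$\E_t[|r|\mid i]\le\E_t[r^2\mid i]^{1/2}\le\E_t[r^2\mid i]/s$. Therefore
\[
\E_t|\Phi_t|\le\kappa^{-1}\E_t[|r|N_v(x_i)]\le Z_t\le\tfrac12\E_tA_t .
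\]
It follows that $\E_tY_t\ge\frac12\E_tA_t$ and $\E_t|Y_t|\le\frac32\E_tA_t$. Using (A1) once more,
\begin{equation}\label{eq:drift}
\E_t|Y_t|\le3\,\E_tY_t,\qquad\E_tY_t\ge Z_t\ge\|h_{v,t}\|_n^2/C_0 .
\end{equation}

\smallskip\noindent
\textit{Step 4: comparing $Y_t$ with its drift.}
By (A1), $|\chi_tY_t|\le K$ for a constant $K>0$ of type $C_0$. Put $\xi=1/(6K)$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$, together with \eqref{eq:drift}, gives
\[
\E_te^{-\xi\chi_tY_t}\le1-(\xi-3K\xi^2)\chi_t\E_tY_t\le e^{-\xi\chi_t\E_tY_t/2}.
\]
Hence $\exp\bigl(\xi\sum_{t\le T}\chi_t(\frac12\E_tY_t-Y_t)\bigr)$ is a nonnegative supermartingale starting at $1$. Let $H$ be the number of hidden units. By Ville's maximal inequality and a union bound, with probability at least $1-\alpha$, for all $v$ and $T$,
\begin{equation}\label{eq:ville}
\sum_{t=1}^T\chi_t\E_tY_t\le2\sum_{t=1}^T\chi_tY_t+12K\log\frac H\alpha .
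\end{equation}

On this event, suppose the run is stable up to $T$. If $v$ is not live at time $t\le T$, then $\chi_t=1$ by \eqref{eq:range}. Combining \eqref{eq:Q}, \eqref{eq:drift}, and \eqref{eq:ville}, and summing over $v$, we obtain
\[
\sum_{t=1}^T\sum_{v\text{ not live at }t}\|h_{v,t}\|_n^2\le C_0\log\frac2\alpha .
\]

\smallskip\noindent
\textit{Step 5: pruning.}
Let $\tilde h_v$ denote the values in the pruned network, with $\tilde h_v=0$ for deleted units. A deleted unit has $|h_v-\tilde h_v|=h_v$. A retained unit has $|h_v-\tilde h_v|\le R\sum_{u\to v}|h_u-\tilde h_u|$, and the same holds at the output. Induction over the levels gives $|f_t-\tilde f_t|\le C_0\sum_{v\text{ not live}}h_{v,t}$ pointwise. Cauchy--Schwarz completes the proof of (ii).\qed
\end{proof}

\subsection{Proof of Cor.~\ref{cor:dichotomy}}\label{app:dichotomy}
\begin{proof}
It suffices to argue on the event $\{\sup_t\|\theta_t\|_\infty\le R\}$ for each integer $R\ge1$. Assumption (A2) holds from some deterministic time on. Restart the clock there and condition on the state at that time. This does not change $\liminf_TE_T$, and on our event the run is stable for all $T$.

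Letting $\alpha\to0$ in \eqref{eq:ville} and using \eqref{eq:Q} shows that, almost surely on this event, $\sum_t\chi_t\E_tY_t<\infty$ for every $v$. By \eqref{eq:drift}, $\sum_t\chi_t\E_t|Y_t|<\infty$. An adapted nonnegative series converges almost surely on the event that the series of its conditional means converges, so $\sum_t\chi_t|Y_t|<\infty$. By \eqref{eq:Q}, the bounded sequence $Q_t$ has summable positive increments and therefore converges.

If its limit is below $P_\star$, then $\chi_t=1$ eventually. By \eqref{eq:drift}, $\sum_t\|h_{v,t}\|_n^2<\infty$, so $h_{v,t}(x_i)\to0$ for every $i$. Otherwise $\liminf_tS_{v,t}\ge\tau$ by \eqref{eq:range}. Each unit of the second kind asymptotically contributes at least $\tau/2$ to the left side of \eqref{eq:budget}. A layer therefore contains at most $128\liminf_TE_T/(\tau\bar\eta)$ such units.\qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:gen}}\label{app:gen}
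\begin{proof}
We use two known facts. First, a ReLU architecture with at most $W\ge2$ parameters and at most $L+1$ layers, with connections allowed from all earlier layers, has pseudo-dimension at most $CWL\log W$ \cite{bartlett}. Second, a class of functions with values in an interval of length $2$ and pseudo-dimension at most $p\ge1$ has empirical Rademacher complexity at most $C\sqrt{p/n}$. This follows from the covering bound for VC-subgraph classes and the entropy integral \cite[Thm.~2.6.7 and Cor.~2.2.8]{vdvw}.

Fix layer sizes $k_1,\dots,k_L\ge0$ with sum $k'$. The architecture with these sizes and all possible edges has at most $W=(k'+1)(k'+d+1)$ parameters, and clipping does not increase its pseudo-dimension. Symmetrization, contraction, and the bounded-differences inequality give, with probability at least $1-\alpha'$,
\[
\sup_f\bigl(\mathcal R(f)-\widehat{\mathcal R}(f)\bigr)\le C\sqrt{\frac{WL\log W+\log(1/\alpha')}n}.
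\]
These three tools require only independence. Applied conditionally on the inputs, they give the same bound for $\mathcal R_n$.

Take $\alpha'=\alpha2^{-k'-L-1}$ and a union bound over all layer sizes and both risks. The total failure probability is at most $\alpha$. We may replace $\log W$ by $\log n$, since for $W>n$ the resulting bound exceeds $1$. Thus every network with $k'$ hidden units in $L$ layers has both gaps at most
\[
C\sqrt{\frac{L(k'+1)(k'+d+1)\log n}n}+C\sqrt{\frac{\log(1/\alpha)}n}.
\]

Apply this to each $\tilde f_t$ and average over $t$. The function $k'\mapsto\sqrt{(k'+1)(k'+d+1)}$ is increasing and concave, and the average of $k'$ is at most $k$ by Thm.~\ref{thm:collapse}(i). Finally, replacing $\tilde f_t$ by $f_t$ changes each of $\widehat{\mathcal R}$ and $\mathcal R_n$ by at most $\|f_t-\tilde f_t\|_n$. By Thm.~\ref{thm:collapse}(ii), applied conditionally on the data and the initial state, the time average of this quantity is at most $C_0\sqrt{\log(2/\alpha)/T}$.\qed
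\end{proof}

\subsection{Proof of Thm.~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Let $\sigma_i=d\,x_i\in\{\pm1\}^d$ and $\omega=\sqrt{1+1/d}$. Put $(\lambda_1,\lambda_2)=(1/(d\omega),1/\omega)$ in case (a), and $(\lambda_1,\lambda_2)=(1,1)$ in cases (b) and (c). Then $\lambda:=\lambda_1+\lambda_2$ equals $\omega$ or $2$, respectively. Consider parameters of the form
\begin{equation}\label{eq:form}
a_i=c_i,\qquad w_i=(5+\lambda_1c_i)\sigma_i,\qquad b_i=\lambda_2c_i-5,\qquad\tfrac12<c_i<\tfrac53 .
\end{equation}
All weights are at most $7$ in absolute value. Unit $i$ has value $\lambda c_i\ge1/2$ at $x_i$. At every other training input, its pre-activation is at most $\frac32c_i-\frac52<0$. Hence $f(x_i)=\lambda c_i^2$.

Initialize at $c_i=c_i^\star:=\sqrt{y_i/\lambda}\in[1/\sqrt2,\sqrt2]$. If $|c_i-c_i^\star|\le\rho\le1/5$, then $c_i$ lies in the range required in \eqref{eq:form}, and
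\[
|f(x_i)-y_i|\le\rho\bigl(2\sqrt{\lambda y_i}+\lambda\rho\bigr)\le5\rho .
\]
When example $i$ is drawn, only unit $i$ has a nonzero gradient. Its components for $(a_i,w_i,b_i)$ are $rc_i(\lambda,\sigma_i/d,1)$, where $r=\operatorname{sign}(c_i-c_i^\star)$. We check that the update preserves the form \eqref{eq:form} and replaces $c_i$ by $c_i-r\Delta$ with $0\le\Delta\le\rho$. The condition $|c_i-c_i^\star|\le\rho$ is then invariant, which proves the theorem.

In case (a), $\lambda_1\omega=1/d$ and $\lambda_2\omega=1$. The form is therefore preserved, with $\Delta=\eta\omega c_i\le3\eta$.

In cases (b) and (c), set $m_0=0$. Initialize $G$ on $a_i$, on each coordinate of $w_i$, and on $b_i$ to $2\Gamma_{i,0}$, $\Gamma_{i,0}/d$, and $\Gamma_{i,0}$, where $\Gamma_{i,0}^2=1/n$. These proportions persist, with
\[
\Gamma_{i,t}^2=(1-\gamma_t)\Gamma_{i,t-1}^2+\gamma_tc_{i,t}^2\one[i_t=i].
\]
The form is again preserved, with $\Delta=\eta c_{i,t}/\Gamma_{i,t}$. In case (b), $\Gamma_{i,t}\ge\sqrt\gamma\,c_{i,t}$ whenever $i_t=i$, so $\Delta\le\eta/\sqrt\gamma$.

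In case (c), define $F_{i,0}=1/n$ and $F_{i,t}=(1-\gamma_t)F_{i,t-1}+\gamma_t\one[i_t=i]$. As long as \eqref{eq:form} holds, $\Gamma_{i,t}^2\ge F_{i,t}/4$. If $F_{i,t}\ge1/(2n)$ for all $i$ and all $t\le T$, induction gives $\Delta\le\frac53\eta\sqrt{8n}\le5\eta\sqrt n$ at each of these steps.

It remains to bound the probability of this event. The variable $F_{i,t}$ has mean $1/n$ and equals a constant plus $\sum_{u\le t}\pi_u\one[i_u=i]$, where $\pi_u=\gamma_u\prod_{u<u'\le t}(1-\gamma_{u'})$. By (A2), $\pi_u/\pi_{u+1}=\gamma_u(\gamma_{u+1}^{-1}-1)\le1$. Thus $\pi_u\le\gamma_t$, and since $\sum_u\pi_u\le1$, we have $\sum_u\pi_u^2\le\gamma_t$. For independent nonnegative variables $X_u$, the Chernoff bound based on $e^{-x}\le1-x+x^2/2$ gives
\[
\Pr\Bigl(\sum_u(X_u-\E X_u)\le-a\Bigr)\le\exp\Bigl(-\frac{a^2}{2\sum_u\E X_u^2}\Bigr).
\]
Taking $a=1/(2n)$ yields $\Pr(F_{i,t}<1/(2n))\le e^{-1/(8n\gamma_t)}$. A union bound over $i$ and $t$ finishes the proof.\qed
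\end{proof}

\end{document}
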